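# Single Topology Broadcast Lifetime within a Factor 4 in Polynomial Time and 3+ε in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a wireless network run on batteries, and the lifetime of the network is the number of communication rounds that the batteries can pay for. We study lifetime problems on a directed graph with $n$ nodes, arbitrary non-negative edge weights, and a root. Let $k^*$ denote the optimum.

For Single Topology Broadcast, Nutov and Segal obtained $\lfloor k^*/25\rfloor$ rounds, which was later raised to $\lfloor k^*/5\rfloor$. We obtain $\lfloor k^*/4\rfloor$ rounds in polynomial time and, for every fixed $\varepsilon>0$, $\lfloor k^*/(3+\varepsilon)\rfloor$ rounds in quasi-polynomial time. The factor 3 is the integrality gap of the natural linear relaxation, and every factor below $5/2$ is NP-hard. For Single Topology Mixedcast we obtain $\lfloor k^*/(4+\varepsilon)\rfloor$ rounds in quasi-polynomial time.

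For Multiple Topology Convergecast, suppose that no transmission uses more than a fraction $\eta$ of the sender's battery. We then obtain $\lfloor(1-\eta)k^*\rfloor$ rounds in polynomial time, and the coefficient $1-\eta$ is optimal unless P = NP.

**Index terms:** Network lifetime, Approximation algorithms, Arborescences, Weighted degree constraints, Hardness of approximation.

## 1 Introduction

A battery-powered network often repeats one task many times, such as spreading a message from a base station or collecting measurements at it. The routing decides which nodes pay for each repetition, and so decides when the first battery runs out. We ask how well an efficient algorithm can choose this routing.

### 1.1 The model

We use the model of Nutov and Segal [16]. Links are directed. Sending one message from $u$ to $v$ costs $u$ an amount $w(u,v)$ of energy, and receiving is free. A node that sends to several neighbors pays for each of them. Messages are indivisible, and during data gathering a node merges everything it has received into one message. We make no geometric assumption on the weights.

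### 1.2 Formal definition of the problems

An instance consists of a simple directed graph $G=(V,E)$ on $n$ nodes, rational weights $w(e)\ge0$, rational capacities $b(v)>0$, and a root $r$.

**Definition 1.1** *An* arborescence *is a spanning tree directed away from $r$, and an* in-arborescence *is a spanning tree directed towards $r$. For an edge set $H$, let $\delta_H(v)$ be the set of its edges with tail $v$. The* load *of $v$ in $H$ is $w(\delta_H(v))$. For $S\subseteq V$, let $\delta^{in}(S)$ be the set of edges of $G$ entering $S$.*

Each of the following problems asks for the largest possible integer $k$.

**Single Topology Broadcast:** find an arborescence $T$ with $k\cdot w(\delta_T(v))\le b(v)$ for all $v$.

**Single Topology Mixedcast:** given also an integer $\gamma\ge1$, find an arborescence $T$ and an in-arborescence $T'$ with $k\big(w(\delta_T(v))+\gamma\, w(\delta_{T'}(v))\big)\le b(v)$ for all $v$.

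**Multiple Topology Convergecast:** find in-arborescences $T_1,\dots,T_k$ with $\sum_i w(\delta_{T_i}(v))\le b(v)$ for all $v$. Repeated trees are listed once, with their multiplicities.

The optimum is denoted by $k^*$. It is infinite exactly when there is a solution of weight zero, which is easy to test, so we assume that it is finite. Then $k^*\le n\,b_{\max}/w_{\min}$, where $b_{\max}$ is the largest capacity and $w_{\min}$ is the least positive weight.

### 1.3 Previous work

The main theorem of [16] states guarantees of the form $\lfloor k^*/\beta^2\rfloor$, with $\beta=5,6,4$ for the three problems above. It rests on Nutov's rounding theorems for weighted degree constraints [15], which lose a factor 5 for an arborescence. Lee and Radzik [12] replaced $\beta^2$ by $\beta$, and later stated the bound $\lfloor k^*/5\rfloor$ for Single Topology Mixedcast [13]. On the negative side, the Hamiltonian path problem shows that a factor below 2 is NP-hard for Single Topology Broadcast.

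More is known for unit weights. Fürer and Raghavachari [5] find an undirected spanning tree whose maximum degree exceeds the optimum by at most one. For arborescences, Klein et al. [10] gave a quasi-polynomial local search with a logarithmic additive error. Bansal, Khandekar and Nagarajan [1] achieved additive error 2 in polynomial time.

With arbitrary weights, Single Topology Broadcast contains makespan minimization on unrelated machines. For that problem Lenstra, Shmoys and Tardos [14] proved an upper bound of 2 and a lower bound of $3/2$.

### 1.4 Our contributions

Our main result applies to every instance of the Single Topology problems.

**Theorem 1.1** *Let $\beta=3$ for* Single Topology Broadcast *and $\beta=4$ for* Single Topology Mixedcast*.*

1. *A solution of value at least $\lfloor k^*/(\beta+1)\rfloor$ can be found in polynomial time.*
2. *For every $\varepsilon\in(0,1]$, a solution of value at least $\lfloor k^*/(\beta+\varepsilon)\rfloor$ can be found in time $n^{O(\varepsilon^{-1}\log n)}$ times a polynomial in the input length.*
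3. *An integer $\hat k$ with $\lfloor \hat k/\beta\rfloor\le k^*\le\hat k$ can be computed in polynomial time.*

For Broadcast, the constant 3 cannot be lowered using the linear relaxation that we round (Proposition 3.1). The next theorem limits all polynomial time algorithms.

**Theorem 1.2** *Let $\rho<5/2$. Unless* P = NP*, no polynomial time algorithm for* Single Topology Broadcast *always achieves $\lfloor k^*/\rho\rfloor$ rounds, even if all capacities are equal.*

For Convergecast, delete the unusable edges $(u,v)$ with $w(u,v)>b(u)$. Let $\eta\le 1$ be the largest remaining ratio $w(u,v)/b(u)$.

**Theorem 1.3** *The following hold for* Multiple Topology Convergecast*.*

1. *A solution of value at least $\lfloor(1-\eta)k^*\rfloor$ can be found in polynomial time. Given also non-negative edge costs and a positive integer $k\le k^*$, one can find in polynomial time a solution of value $\ell=\lfloor(1-\eta)k\rfloor$ that costs at most $\ell/k$ times the cheapest solution of value $k$.*
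2. *Fix a rational $\eta\in(0,1]$ and $\varepsilon>0$. Unless* P = NP*, no polynomial time algorithm achieves $\lfloor(1-\eta+\varepsilon)k^*\rfloor$ rounds on all instances with this value of $\eta$.*

For example, $\eta\le1/4$ gives $\lfloor 3k^*/4\rfloor$ rounds.

The case $\eta=1$ shows that, unless P = NP, the constant guarantees stated earlier for this problem need a restriction on the weights. The difficulty lies in Lemma 3.2 of [16], which scales degree bounds down although a single edge may then exceed its bound. To see this, take a complete directed graph of weight zero on $k$ nodes, and give each node a unit edge to $r$. Every node has $k$ edge-disjoint paths to $r$. Yet every in-arborescence gives some node load 1, whereas the lemma promises load $O(1/k)$. The earlier factor 5 for Single Topology Broadcast does not need this lemma.

| Problem | Stated in [16] | Stated in [12, 13] | Here, polynomial | Here, quasi-polynomial |
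|---|---|---|---|---|
| Single Topology Broadcast | $\lfloor k^*/25\rfloor$ | $\lfloor k^*/5\rfloor$ | $\lfloor k^*/4\rfloor$ | $\lfloor k^*/(3+\varepsilon)\rfloor$ |
| Single Topology Mixedcast | $\lfloor k^*/36\rfloor$ | $\lfloor k^*/5\rfloor$ | $\lfloor k^*/5\rfloor$ | $\lfloor k^*/(4+\varepsilon)\rfloor$ |
| Multiple Topology Convergecast | $\lfloor k^*/16\rfloor$ | $\lfloor k^*/4\rfloor$ | $\lfloor(1-\eta)k^*\rfloor$ | |

Table 1: Guaranteed numbers of rounds. For Mixedcast, our polynomial time bound only matches [13]. We do not treat Multiple Topology Broadcast or Mixedcast, and we consider edge costs only for Convergecast.

Section 2 proves a rounding theorem for arborescences. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 lists open questions.

## 2 Weighted Degree Constrained Arborescences

**Definition 2.1** *A* fractional arborescence *is a vector $x\in[0,1]^E$ with $x(\delta^{in}(S))\ge1$ for all $\emptyset\ne S\subseteq V\setminus\{r\}$. Put*
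$$L(v)=\sum_{e\in\delta_E(v)}w(e)x(e),\qquad M(v)=\max\{w(e):e\in\delta_E(v),\ x(e)>0\},$$
*where the maximum of the empty set is $0$.*

**Theorem 2.1** *Given a rational fractional arborescence $x$, one can find*

1. *in polynomial time, an arborescence in which every node $v$ has load at most $L(v)+3M(v)$;*
2. *for every $\varepsilon\in(0,1]$, in time $n^{O(\varepsilon^{-1}\log n)}$ times a polynomial, an arborescence in which every node $v$ has load at most $(1+\varepsilon)L(v)+2M(v)$.*

For the rest of this section, delete the edges with $x(e)=0$ and the edges entering $r$. In part 1 we set $\varepsilon=0$.

### 2.1 Replacing weights by quotas

As in the rounding of Shmoys and Tardos [20], we use only the order of the weights. Sort the edges leaving each node $v$ by non-increasing weight. A *prefix of $v$* is a non-empty initial segment of this list. The *quota* of a prefix $P$ is
$$q(P)=\lceil(1+\varepsilon)x(P)\rceil+1 .$$
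An edge set $F$ *respects the quotas* if $|F\cap P|\le q(P)$ for every prefix $P$.

**Lemma 2.2** *If $F$ respects the quotas, then $w(\delta_F(v))\le(1+\varepsilon)L(v)+2M(v)$ for all $v$.*

*Proof:* Let $w_1\ge\dots\ge w_d$ be the weights of the edges leaving $v$, let $w_{d+1}=0$, and let $P_i$ be the prefix of length $i$. Then
$$w(\delta_F(v))=\sum_{i=1}^d(w_i-w_{i+1})\,|F\cap P_i|\le\sum_{i=1}^d(w_i-w_{i+1})\big((1+\varepsilon)x(P_i)+2\big).$$
The right side equals $(1+\varepsilon)L(v)+2M(v)$. $\square$

### 2.2 The polynomial time algorithm

We construct a laminar family of sets $K_v$, one for each $v\ne r$, and an edge set $\Phi$. The node $v\in K_v$ is called the *header* of $K_v$. The family is a loop nesting forest, a structure used in program analysis [18].

Start with the strong components of $G-r$, and choose their headers arbitrarily. The *children* of a set $K_v$ are the strong components of $G[K_v\setminus\{v\}]$. Since $G[K_v]$ is strongly connected, each child $K$ has an edge to $K_v\setminus K$. Put one such edge in $\Phi$, make its tail the header of $K$, and continue recursively. Every node other than $r$ becomes a header exactly once, so at most one edge of $\Phi$ leaves each node.

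**Lemma 2.3** *If $F\subseteq E$ contains an edge entering each set $K_v$, then $F\cup\Phi$ contains an arborescence.*

*Proof:* We first show, by induction on $|K_v|$, that every node of $K_v$ reaches $v$ in $\Phi$. A node in a child of $K_v$ reaches the header of that child. The edge of $\Phi$ leaving this header leads to $v$, or to a child that comes later in topological order. Repeating this, we arrive at $v$.

Now order the nodes. The root comes first, followed by the strong components of $G-r$ in topological order. Inside each set the header comes first, followed by the children in topological order, each ordered recursively. Every edge entering $K_v$ then has its tail before $v$. So if all nodes before $v$ are reachable from $r$ in $F\cup\Phi$, then some node of $K_v$ is reachable, and hence so is $v$. $\square$

The next proof charges laminar sets to tails of edges, as is done for unit weights in [1].

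**Lemma 2.4** *One can find in polynomial time a set $F$ that respects the quotas and contains an edge entering each set $K_v$.*

*Proof:* Give each node $u$ that has outgoing edges the slots $(u,1),\dots,(u,q(\delta_E(u)))$. An edge $e$ leaving $u$ *fits* the slot $(u,j)$ if $j\le q(P)$, where $P$ is the shortest prefix containing $e$. Join $K_v$ to a slot if some edge entering $K_v$ fits that slot.

Suppose that all the sets can be matched to distinct slots. Choose a fitting edge for each set, and let $F$ consist of these edges. The edges of a prefix $P$ fit only the first $q(P)$ slots of their tail, so $F$ respects the quotas. It remains to check Hall's condition.

Take a subfamily $\mathcal K$, and let $U$ be the set of tails of the edges entering its members. For $u\in U$, let $P_u$ be the shortest prefix containing all such edges with tail $u$. The number of slots adjacent to $\mathcal K$ is
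$$\sum_{u\in U}q(P_u)\ \ge\ \sum_{u\in U}x(P_u)+|U| .$$
The inclusion-minimal members of $\mathcal K$ are disjoint, and each is entered by $x$-value at least 1. So there are at most $\sum_u x(P_u)$ of them.

Let $K_v$ be any other member, and let $Y$ be the union of the members properly contained in it. Then $v\notin Y$. Take a shortest path in $G[K_v]$ from $v$ to $Y$, and let $u$ be the tail of its last edge. We have $u\in U$, and $K_v$ is the smallest member containing $u$. Hence at most $|U|$ members are non-minimal, and Hall's condition holds. $\square$

By Lemma 2.2, the load of $v$ in $F$ is at most $L(v)+2M(v)$. Its load in $\Phi$ is at most $M(v)$. Lemma 2.3 now gives part 1 of Theorem 2.1.

### 2.3 The quasi-polynomial time algorithm

We avoid the extra edges of $\Phi$ by a local search. It uses the counting of disjoint subtrees from [5, 10], and the recursive removal of blocking edges from Haxell's matching argument [7]. Bounding the depth of such a recursion by geometric growth is an idea found in [10, 17].

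Add a set $E_0$ of auxiliary edges, one from $r$ to every other node. They belong to no prefix. We maintain an arborescence $T\subseteq E\cup E_0$ that respects the quotas, starting with $T=E_0$. Write $T_v$ for the set of descendants of $v$ in the current tree, including $v$.

A prefix $P$ is *full* if $|T\cap P|=q(P)$. An edge of $E$ is *blocked* if it lies in a full prefix. If $(g,a)\in E$ is not blocked and $g\notin T_a$, a *swap along $(g,a)$* inserts this edge and deletes the old tree edge entering $a$. The result is again an arborescence that respects the quotas. We say that the swap *moves* the nodes of $T_a$. All other nodes keep their paths from the root.

**Definition 2.2** *A* barrier *$\mathcal A$ consists of a node set $U$ and one full prefix $P_u$ of each $u\in U$. Its* edge set *and its* size *are*
$$A=E_0\cup\bigcup_{u\in U}P_u,\qquad \sigma(\mathcal A)=|U|+\sum_{u\in U}x(P_u).$$

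We describe a procedure Release$(\mathcal A)$, which is called only when $T\cap E_0\neq\emptyset$. It performs a sequence of swaps with three properties.

- **(a)** No edge of $A$ is inserted.
- **(b)** The last swap deletes an edge of $A$, and no earlier swap does.
- **(c)** No node of $U$ is moved.

A call with $U=\emptyset$ therefore removes one auxiliary edge. After $n-1$ such calls we have $T\subseteq E$, and Lemma 2.2 gives the required loads.

**Preparation.** Let $v_1,\dots,v_t$ be those heads $v$ of edges of $T\cap A$ for which $T_v\cap U=\emptyset$. Every edge of $A$ has its tail in $U\cup\{r\}$, so the sets $T_{v_j}$ are pairwise disjoint. Each remaining edge of $T\cap A$ is the last edge of $A$ on the tree path to some node of $U$, so there are at most $|U|$ remaining edges. Since every $P_u$ is full and $T$ contains an auxiliary edge,
$$t\ \ge\ |T\cap A|-|U|\ \ge\ 1+\sum_{u\in U}\lceil(1+\varepsilon)x(P_u)\rceil. \tag{1}$$

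Give a node the *label* $j$ if it lies in $T_{v_j}$, and the label 0 if it lies in none of these sets. Labels always refer to the current tree. As long as (c) holds and no edge of $A$ has been deleted, the sets $T_{v_j}$ avoid $U$ and stay disjoint, so labels are well defined.

At the start of the call, let $S_j$ be the set of nodes that can reach $v_j$ in $G[T_{v_j}]$. The sets $S_j$ stay fixed during the call. They are pairwise disjoint and avoid $U$. Let $F_j$ initially consist of the edges of $E\setminus A$ that enter $S_j$ and whose tails have labels less than $j$.

**Lemma 2.5** *Either the numbering $v_1,\dots,v_t$ or its reverse satisfies*
$$\sum_{j=1}^t\min\{1,x(F_j)\}\ \ge\ \frac12+\frac{\varepsilon}{6}\,\sigma(\mathcal A). \tag{2}$$

*Proof:* Let $E_j=\delta^{in}(S_j)\setminus A$. The cut constraint for $S_j$ gives $\min\{1,x(E_j)\}\ge1-x(\delta^{in}(S_j)\cap A)$. Summing over $j$ and using (1),
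$$\sum_j\min\{1,x(E_j)\}\ \ge\ 1+\sum_{u\in U}\Big(\lceil(1+\varepsilon)x(P_u)\rceil-x(P_u)\Big).$$
For $y>0$ we have $\lceil(1+\varepsilon)y\rceil-y\ge\varepsilon(1+y)/3$. Indeed, the left side is at least $1/2$ if $y\le1/2$, and at least $\varepsilon y$ otherwise. So the sum above is at least $1+\varepsilon\sigma(\mathcal A)/3$.

By the definition of $S_j$, the tail of an edge in $E_j$ lies outside $T_{v_j}$. The edge therefore belongs to the corresponding set $F_j$ under at least one of the two numberings. The function $y\mapsto\min\{1,y\}$ is monotone and subadditive, so one of the numberings gets at least half of the sum. $\square$

**The procedure.** Choose a numbering that satisfies (2), and repeat the following two steps. Here $F$ denotes the current union of the sets $F_j$.

1. If all edges of $F$ are blocked, do the following. For $e\in F$, let $Q_e$ be the shortest full prefix containing $e$. Form a barrier $\mathcal A'$ from the prefixes $P_u$ and $Q_e$, keeping the longest one at each node. Call Release$(\mathcal A')$. If its last swap deleted an edge of $A$, return.
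2. Choose an index $j$ and an edge $(g,a)\in F_j$ that is not blocked. If the label of $a$ is at least $j$, swap along $(g,a)$. If $a=v_j$, return. Otherwise replace $F_j$ by a single edge, the first edge of a shortest path from $a$ to $v_j$ in $G[S_j]$.

**Lemma 2.6** *The procedure is well defined and satisfies* (a)–(c)*. Each call makes at most $n$ direct recursive calls, and the recursion has depth $O(\varepsilon^{-1}\log n)$.*

*Proof:* The set $F$ is non-empty by (2), and it stays non-empty. It is always disjoint from $A$, because a replacement edge is an edge of $E$ with its tail in some $S_j$.

*Depth.* Consider a barrier $\mathcal A'$ formed in Step 1, with node set $U'$ and edge set $A'$. Then $A'\supseteq A\cup F$, and $U'$ contains $U$ and all tails of $F$. Each set $F_j$ that has not been replaced adds $x(F_j)$ to the size. Each one that has been replaced adds a node of $S_j$ to $U$. These contributions are distinct, so (2) gives
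$$\sigma(\mathcal A')\ge(1+\varepsilon/6)\,\sigma(\mathcal A)+1/2 .$$
Every barrier has size at most $n+|E|$, and the depth bound follows. By induction from the deepest level, we may assume that the recursive calls terminate and satisfy (a)–(c) for their own barriers. Such a call inserts no edge of $A$ and moves no node of $U$. If it deletes an edge of $A$, it does so in its last swap, and we return at once.

*Step 2 can choose an edge.* Suppose that the call in Step 1 ends by deleting an edge $f\in A'\setminus A$. Then $f\in Q_e$ for some $e\in F$. We claim that $e$ is no longer blocked.

A prefix that contains $e$ and is shorter than $Q_e$ was not full before the call. It lies in $A'$, so it has gained no edge. Now consider a prefix $P\supseteq Q_e$. The last swap deleted $f$ from $P$. If the inserted edge is outside $P$, then $P$ is now below its quota. If the inserted edge is in $P$, then $P$ was not full just before that swap, and the swap left $|T\cap P|$ unchanged. This proves the claim.

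*Step 2 is legal.* We show that the tails of the edges in $F_j$ always have labels less than $j$. This holds initially. A recursive call moves none of these tails, so it preserves their labels.

Suppose that Step 2 swaps along $(g,a)\in F_j$, where $a$ has label $i\ge j$. Then $T_a\subseteq T_{v_i}$ and $g\notin T_{v_i}$. So the swap is legal and moves no node of $U$. The inserted edge is not in $A$.

If $a=v_j$, then $a$ has label $j$. The swap is therefore performed, it deletes an edge of $A$, and the procedure returns. If $a\ne v_j$, then $a$ is none of $v_1,\dots,v_t$, because $a\in S_j$. In this case a swap deletes an edge whose tail lies in $T_{v_i}$, and such an edge is not in $A$. The moved nodes take the label of $g$, so no label increases. Whether or not a swap was made, $a$ now has a label less than $j$, as the new set $F_j$ requires.

This proves (a)–(c). In particular, the prefixes $P_u$ stay full until the procedure returns, so $\mathcal A'$ is indeed a barrier.

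*Number of calls.* The heads $a$ chosen for a fixed index $j$ lie in $S_j$, and their distances to $v_j$ in $G[S_j]$ strictly decrease. Hence the two steps are repeated at most $\sum_j|S_j|\le n$ times. $\square$

The total number of calls is $n^{O(\varepsilon^{-1}\log n)}$, and each does a polynomial amount of work outside its recursive calls. This completes the proof of Theorem 2.1.

There are only finitely many arborescences, so letting $\varepsilon$ tend to zero gives the following.

**Corollary 2.7** *For every rational fractional arborescence there is an arborescence in which every node $v$ has load at most $L(v)+2M(v)$.*

## 3 Proof of Theorems 1.1 and 1.2

### 3.1 The upper bounds

For an integer $k\ge1$, let $\Pi_k$ be the polytope of fractional arborescences that satisfy
$$\sum_{e\in\delta_E(v)}w(e)x(e)\le \frac{b(v)}{k}\ \ \text{for all } v,\qquad x(u,v)=0\ \ \text{whenever } w(u,v)>\frac{b(u)}{k}.$$
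Call $k$ *admissible* if $\Pi_k\ne\emptyset$. For Mixedcast, require also an in-arborescence $T'$ all of whose edges satisfy $\gamma\,w(u,v)\le b(u)/k$.

Admissibility can be tested in polynomial time, by linear programming and a graph search. It is preserved when $k$ decreases, and $k^*$ is admissible if it is positive. Use binary search to find the largest admissible integer $\hat k\le n\,b_{\max}/w_{\min}$. If there is none, then $k^*=0$ and we put $\hat k=0$. Otherwise $\hat k\ge k^*$, and we take a rational point $x\in\Pi_{\hat k}$.

For this point, $L(v)$ and $M(v)$ are both at most $b(v)/\hat k$. The two parts of Theorem 2.1 and Corollary 2.7 give arborescences with loads at most $\rho\, b(v)/\hat k$, where $\rho=4$, $3+\varepsilon$ and $3$, respectively. Such an arborescence can be used $\lfloor\hat k/\rho\rfloor\ge\lfloor k^*/\rho\rfloor$ times.

For Mixedcast, at most one edge of $T'$ leaves $v$. The $\gamma$ uses of $T'$ in a round therefore cost $v$ at most $b(v)/\hat k$, and $\rho$ increases by 1. This proves Theorem 1.1. $\square$

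**Proposition 3.1** *For all integers $h\ge2$ and $K\ge1$ there is a Broadcast instance with $\Pi_K\ne\emptyset$ and $k^*\le K/(3-2/h)$.*

*Proof:* All capacities equal $K$. Take nodes $z_1,\dots,z_h$, and a node $c_\tau$ for each $\tau\in\{1,\dots,h\}^h$. For each pair $(i,j)$, add a path from $r$ to $z_i$ that has one new inner node for every $\tau$ with $\tau_i=j$. The first edge of the path has weight 0, and its other edges have weight 1. The inner node for $\tau$ also has

- an edge of weight 1 to $c_\tau$,
- an edge of weight $1-2/h$ to a leaf of its own, and
- an incoming edge of weight 0 from $z_i$.

Put $x=1/h$ on the path edges and on the edges entering the nodes $c_\tau$, and put $x=1$ elsewhere. A set that contains some $z_i$ but not $r$ is entered by all $h$ paths to $z_i$. A set that contains an inner node but no $z_i$ is entered by an edge with $x=1$. Every remaining non-root node receives $x$-value 1 from inner nodes. So $x$ is a fractional arborescence. All weights and fractional loads are at most 1, so $x\in\Pi_K$.

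Any arborescence contains, for each $i$, one of the $h$ paths to $z_i$. Let its index be $\tau_i$. The parent of $c_\tau$ lies on one of these paths, and its load is $3-2/h$. $\square$

### 3.2 The lower bound

We place the machines of a hard scheduling instance on paths, so that they must also pay for forwarding. The first lemma amplifies a gap by substituting a graph into itself, as Kasperski and Zieliński [9] do for min–max paths.

**Lemma 3.2** *Fix an integer $t\ge0$. From a 3-CNF formula $\psi$ one can construct in polynomial time an acyclic directed multigraph $D$ with source $r$ and sink $z$, and a family of edge sets called* groups*, each of size $2^t$, such that:*

- *if $\psi$ is satisfiable, some $r$–$z$ path contains at most one edge of each group;*
- *otherwise, every $r$–$z$ path contains a whole group.*

*Proof:* For $t=0$, take one edge, which forms the only group. To pass from $t$ to $t+1$, take nodes $r=c_0,c_1,\dots,c_m=z$, where $m$ is the number of clauses. For each literal of clause $i$, insert a copy of the previous graph from $c_{i-1}$ to $c_i$. A new group is the union of two old groups taken from two copies whose literals are complementary. For fixed $t$, the size is polynomial.

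If $\psi$ is satisfiable, pass through copies of true literals, using the inductively given path in each. At most one of the two copies involved in any group is used. If $\psi$ is unsatisfiable, every path passes through two copies with complementary literals. By induction it contains an old group in each of them. $\square$

We use the following theorem of Petrank [11]. There are constants $\alpha>0$ and $B$, and a polynomial time map from 3-CNF formulas $\psi$ to instances of 3-dimensional matching, with these properties. The three element sets $X,Y,Z$ have a common size $N$, and each element lies in at most $B$ triples. If $\psi$ is satisfiable, there is a perfect matching. Otherwise every matching has size at most $(1-\alpha)N$. We may assume that every element lies in a triple, since otherwise $\psi$ is evidently unsatisfiable.

Following [14], form a scheduling instance $I$ with one machine per triple. Each element of $Y\cup Z$ gives a job of size 1. Each element of $X$ that lies in $d$ triples gives $d-1$ jobs of size 2. A job may be assigned to any triple containing its element. The number $J$ of jobs is at most $(B+1)N$.

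**Lemma 3.3** *If $\psi$ is satisfiable, all jobs of $I$ can be assigned with machine loads at most 2. Otherwise, every partial assignment with loads at most 2 omits at least $\alpha N/2$ jobs.*

*Proof:* Given a perfect matching, put the jobs of size 1 on its triples and the jobs of size 2 on the other triples.

Now suppose that an assignment with loads at most 2 omits $d_1$ jobs of size 1 and $d_2$ jobs of size 2. Exactly $N+d_2$ machines hold no job of size 2. They hold $2N-d_1$ jobs of size 1, so at least $N-d_1-d_2$ of them hold two. These triples are disjoint in $Y$ and in $Z$.

For each element of $X$, the number of its triples without a job of size 2 is one more than the number of its omitted jobs. So discarding at most $d_2$ triples leaves a matching. If $\psi$ is unsatisfiable, it follows that $d_1+2d_2\ge\alpha N$. $\square$

*Proof of Theorem 1.2:* Fix $t$ with $2^t\alpha\ge5(B+1)$, and construct $D$ and $I$ from the same formula $\psi$. For each group $\Gamma$ and each edge $a\in\Gamma$, take a copy $I(\Gamma,a)$ of $I$, with a node for every machine and every job. Build a graph with root $r$ as follows.

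- Replace each edge $a$ of $D$ by a path through all machines of the copies $I(\Gamma,a)$ with $a\in\Gamma$. Path edges leaving machines have weight 2, and the first edge has weight 0. Merge any parallel edges.
- Join each machine to the jobs it may process. The weight is the size of the job.
- For each group $\Gamma$, add a helper node with an edge of weight $2/J$ to every job of every copy $I(\Gamma,a)$.
- Add edges of weight 0 from $z$ to all other nodes except the root and the jobs.

Suppose that $\psi$ is satisfiable. Take the path given by Lemma 3.2, and attach all remaining non-job nodes to $z$. In each group, at most one copy has its machines on the path. Attach its jobs to the helper. Schedule all other copies by Lemma 3.3. In the resulting arborescence every load is at most 2.

Suppose that $\psi$ is unsatisfiable and that some arborescence has all loads below 5. Its path from $r$ to $z$ corresponds to a path of $D$, which contains a group $\Gamma$. Every machine in the $2^t$ copies for $\Gamma$ pays 2 for its path edge. Job sizes are integers, so each of these machines has jobs of total size at most 2. By Lemma 3.3, the helper of $\Gamma$ has load at least
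$$2^t\cdot\frac{\alpha N}{2}\cdot\frac2J\ \ge\ \frac{2^t\alpha}{B+1}\ \ge\ 5,$$
a contradiction.

Set all capacities to $2K$. Then $k^*\ge K$ in the first case and $k^*\le2K/5$ in the second. For $\rho<5/2$ and a large enough integer $K$ we have $\lfloor K/\rho\rfloor>2K/5$. An algorithm achieving $\lfloor k^*/\rho\rfloor$ rounds would therefore decide whether $\psi$ is satisfiable. $\square$

## 4 Multiple Topology Convergecast

### 4.1 Proof of Theorem 1.3, part 1

Delete the edges leaving $r$, and let $E[S]$ be the set of edges with both ends in $S$. The sum of the incidence vectors of $k$ in-arborescences forming a feasible solution satisfies
$$x\ge0,\qquad x(E)=k(n-1),\qquad x(E[S])\le k(|S|-1)\quad(\emptyset\ne S\subseteq V),$$
$$x(\delta_E(v))\le k,\qquad \sum_{e\in\delta_E(v)}w(e)x(e)\le b(v)\quad(v\in V).$$
This system can be solved in polynomial time. By scaling, it stays feasible when $k$ decreases. Without costs, use binary search to find a solution $x$ for some integer $k\ge k^*$. We may assume that $k\ge1$. With costs $c$, find a cheapest solution for the given $k$. Put $\ell=\lfloor(1-\eta)k\rfloor$ and $y=(\ell/k)x$.

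Define prefixes as in Section 2.1, and consider two systems on vectors $z\ge0$:
$$z(E[S])\le\ell(|S|-1)\ \text{ for all } S\neq\emptyset,\qquad\qquad z(P)\le\lceil y(P)\rceil\ \text{ for all prefixes } P .$$
Each defines an integral polymatroid. The first is $\ell$ times the forest polytope, and the second consists of integer bounds on a laminar family.

By Edmonds' theorem [3], the intersection of two integral polymatroids is an integral polytope, and one can optimize over it in polynomial time [19]. Its face $z(E)=\ell(n-1)$ contains $y$. We can therefore find an integer point $z$ on this face, with $c\cdot z\le c\cdot y$ if costs are given.

Each $v\ne r$ has $z(\delta_E(v))\le\ell$, and the value of $z(E)$ forces equality. So the $z$-value leaving any non-empty $S\subseteq V\setminus\{r\}$ is $\ell|S|-z(E[S])\ge\ell$. By Edmonds' branching theorem [4], this cut condition yields $\ell$ in-arborescences that use each edge $e$ at most $z(e)$ times. They can be found, with multiplicities, in polynomial time [6].

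Finally, $z(P)\le y(P)+1$ for every prefix. The calculation in Lemma 2.2 bounds the total energy used by $v$ by
$$\sum_{e\in\delta_E(v)}w(e)y(e)+\eta\, b(v)\ \le\ \Big(\frac{\ell}{k}+\eta\Big)b(v)\ \le\ b(v). \qquad\square$$

### 4.2 Proof of Theorem 1.3, part 2

Dinur, Guruswami, Khot and Regev [2] proved the following, for hyperedges of a large enough constant size. For every $\theta>0$, given a hypergraph with vertex weights $\pi_1,\dots,\pi_N$ summing to 1, it is NP-hard to tell whether some vertex cover has weight at most $\theta$ or every vertex cover has weight at least $1-\theta$.

Number the hyperedges $1,\dots,m$. Let $K$ be an integer to be chosen below, and put
$$\kappa_i=\Big\lceil\frac{\pi_iK}{1-\theta}+\frac1\eta\Big\rceil .$$
All capacities equal 1. Take nodes $s,h_0,\dots,h_m$, with root $r=h_m$.

For each vertex $i$, add a path from $s$ to $h_0$, called *lane $i$*. Its inner nodes are an initial node, followed by a block of $K$ nodes for each hyperedge $j$ containing $i$. The blocks appear in *decreasing* order of $j$. The edge leaving $s$ has weight 0, and the other lane edges have weight $1/\kappa_i\le\eta$.

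Each node in a block for $j$ has an incoming edge of weight 0 from $h_{j-1}$, and an *exit edge* of weight $\eta$ to $h_j$. Finally, every node other than $r$ and $s$ has an edge of weight 0 to $s$. Thus every $s$–$r$ path extends to an in-arborescence at no extra energy.

*Suppose that a cover $C$ has weight at most $\theta$.* Then $\sum_{i\notin C}\kappa_i\ge K$. Route $K$ paths from $s$ to $h_0$ along lanes $i\notin C$, at most $\kappa_i$ in lane $i$. For each hyperedge $j$, choose a vertex of $C$ in it. Continue the paths from $h_{j-1}$ to $h_j$ through distinct nodes of the corresponding block. No capacity is exceeded, so $k^*\ge K$.

*Suppose that every cover has weight at least $1-\theta$.* Take a feasible solution and consider the $s$–$r$ paths of its trees. Call a lane *marked* if some tree contains one of its exit edges.

The paths that start in a marked lane $i$ all reach the first node of that lane whose exit edge is used. This node spends at least $\eta$ on its exit edge. So at most $(1-\eta)\kappa_i$ paths leave it along the lane, and at most $1/\eta$ leave it by the exit edge.

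At most $\kappa_i$ paths start in an unmarked lane $i$. Suppose that such a path exists. It reaches $h_0$, and then reaches $r$ without returning to $s$. For each $j$, it must leave the set consisting of $h_0,\dots,h_{j-1}$ and all blocks with index at most $j$. By the order of the blocks, the only edges leaving this set are edges to $s$ and exit edges of blocks for $j$. Hence the marked lanes form a vertex cover, and the unmarked lanes have total weight at most $\theta$.

Since $\kappa_i\le\pi_iK/(1-\theta)+2/\eta$, whether or not such a path exists we obtain
$$k^*\le\frac{1-\eta+\theta}{1-\theta}\,K+\frac{3N}{\eta}.$$
Choose $\theta$ so that the coefficient of $K$ is at most $1-\eta+\varepsilon/2$, and take $K=\lceil10N/(\eta\varepsilon)\rceil$. The construction has polynomial size, and the bound above is less than $\lfloor(1-\eta+\varepsilon)K\rfloor$. An algorithm with the stated guarantee would distinguish the two cases. $\square$

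## 5 Conclusions

Unless P = NP, the best polynomial time factor for Single Topology Broadcast lies between $5/2$ and 4. The optimum can be estimated within a factor 3 in polynomial time, and a tree within $3+\varepsilon$ can be constructed in quasi-polynomial time.

We have not shown that the procedure of Section 2.3 runs in polynomial time. Lazy updates achieve this for hypergraph matchings with edges of bounded size [8], but here one improvement may need a long path of blocked edges. A factor below 3 would require a stronger relaxation than $\Pi_k$. For Multiple Topology Convergecast, Theorem 1.3 determines the best coefficient of $k^*$ as a function of $\eta$.
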